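\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sav}{\operatorname{sav}}

\title{Distributed Quantization for Nonlinear Estimation:\\ A High-Resolution Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed block quantization when a fusion center wants a real-analytic function $g$ of correlated sources with small mean square error. We assume a continuous source density with two-sided Gaussian bounds and finite Wyner common information, and a growth and a separation condition on $g$. Let $k(g)$ count the local symmetries of $g$ that act on each terminal separately. We prove that, as the distortion tends to zero, no code improves on the Berger--Tung sum rate by more than $\log k(g)$. For two terminals, $\log k(g)$ is exactly the supremum of the improvement over sources. For any number of terminals, Berger--Tung coding is asymptotically optimal for every source if and only if $k(g)=1$. In that case we find the rate region up to a vanishing gap. We apply the result to noisy compressed sensing of two jointly sparse Gaussian sources, with sensing matrices in general position, and obtain the exact high-rate distortion of block coding.
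\end{abstract}

\section{Introduction}

A sensor network is seldom built to reproduce its raw measurements. The fusion center (FC) usually wants an estimate computed from them. Shirazinia, Chatterjee and Skoglund \cite{SCS} considered such a network for compressed sensing (CS). They split the end-to-end mean square error (MSE) into the error of the minimum MSE (MMSE) estimator and the error of quantizing that estimator in a distributed way. The estimator is a nonlinear function of all the measurements, and no terminal can evaluate it. Their lower bound leaves open how fast the second error decays, and which codes achieve that decay.

The standard scheme is quantization followed by binning, due to Berger and Tung \cite{BT}. When only a function is wanted, linear codes \cite{KM} and lattice codes \cite{KP} can do better, by delivering the function without delivering the sources. For lossless coding of two finite sources, Han and Kobayashi \cite{HK} characterized the functions for which such a gain never occurs; see \cite{KW} for extensions. Zamir \cite{Zamir} argued that structured codes fail when the function does not decompose.

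For continuous sources, Zamir and Berger \cite{ZB} proved that quantization and binning is optimal at high resolution when the sources themselves are wanted. Wang and Chen \cite{WC} obtained high-resolution optimality for vector Gaussian problems. Linder, Zamir and Zeger \cite{LZZ} treated one encoder with a locally quadratic distortion that depends on decoder side information. Misra, Goyal and Varshney \cite{MGV} allowed nonlinear functions and several encoders, but optimized only over scalar quantizers. Bounds for non-Gaussian remote sources appear in \cite{EG}. None of these works rules out a gain from structured codes for a general nonlinear function.

In this work we determine when such a gain exists at high resolution. Under conditions (G1), (G2), (S1) and (S2) below, our contributions are: \textit{(1) Proving that the gain over Berger--Tung coding is at most the logarithm of the number of symmetries of the function. (2) Showing that every nontrivial symmetry yields a gain for some source, and that the bound is exact for two terminals. (3) Finding the high-resolution rate region for functions without symmetries, and showing that any accurate code for them reveals all the sources. (4) Deriving the exact high-rate distortion of block coding for the system of \cite{SCS}.}

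The main new step is Lemma~\ref{lem:sym}, which extracts exact symmetries of the function from arbitrary codes of arbitrary length. It uses conditionally independent copies, as in entropy proofs of Sidorenko's inequality \cite{LS}. The choice of auxiliary variables in our converse follows Wagner and Anantharam \cite{WA}. The averaged sensitivities in our rate formula are those of \cite{LZZ,MGV}. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $C$ denotes a finite positive constant that may change between occurrences.

\section{Distributed MMSE Estimation for CS}\label{sec:cs}

We first recall the model of \cite{SCS}. Two vectors $X_1,X_2\in\R^N$ share a uniformly random support of size $K$. On the support, their entries form independent centered Gaussian pairs with unit variances and correlation $\varrho\in(0,1)$. Terminal $l$ observes
\[
Y_l=\Phi_lX_l+W_l\in\R^M,\qquad K<M\le N .
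\]
The noises are independent, white, Gaussian and nonzero. After rescaling, $W_l\sim\mathcal N(0,\Id)$.

For a support $S$, let $\Phi_{lS}$ contain the columns of $\Phi_l$ indexed by $S$. With $\alpha=1/(1-\varrho^2)$, put
\[
\Phi_S=\operatorname{diag}(\Phi_{1S},\Phi_{2S}),\quad
\Sigma_S=\left(\alpha\begin{bmatrix}\Id&-\varrho\Id\\-\varrho\Id&\Id\end{bmatrix}+\Phi_S^\top\Phi_S\right)^{-1},\quad
P_S=\Phi_S\Sigma_S\Phi_S^\top .
\]
By Bayes' rule, as in \cite[Prop.~1]{SCS}, the MMSE estimator of $a_1X_1+a_2X_2$ is
\begin{equation}\label{eq:mmse}
g(y)=\frac{\sum_S\beta_S(y)\ell_S(y)}{\sum_S\beta_S(y)},\qquad
\beta_S(y)=\sqrt{\det\Sigma_S}\,e^{y^\top P_Sy/2}.
\end{equation}
Here $\ell_S(y)$ equals $[a_1\Id\ \ a_2\Id]\,\Sigma_S\Phi_S^\top y$ on $S$ and is zero elsewhere. The MSE of any decoder is the MMSE plus its MSE in reproducing $g(Y)$.

We now isolate the properties of $g$ that matter. Let $y=(y_1,\dots,y_L)$, with $L\ge2$, $y_l\in\R^{M_l}$ and $m=\sum_lM_l$. When $l$ is fixed, $g(w,z)$ means that $y_l=w$ and that $z$ collects the other arguments. The Jacobian in $y_l$ is $\partial_lg$. A scalar or vector function $g$ on $\R^m$ is \emph{admissible} if it satisfies two conditions.

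\smallskip\noindent
(G1) It is real-analytic, and $\|\nabla g(y)\|\le Ce^{C|y|}$.

\smallskip\noindent
(G2) For each $l$ and each $\lambda>0$ there is a continuous $c_l:\R^{M_l}\to[0,1]$, with $\log c_l$ integrable against every Gaussian density, such that
\[
\int e^{-\lambda|z|^2}|g(w,z)-g(w',z)|^2\,dz\ \ge\ c_l(w)c_l(w')|w-w'|^2\quad\text{for all }w,w'.
\]

Condition (G2) says that no terminal can discard part of its observation on its own. It is a quantitative form of the equivalence-free condition of \cite{MGV}. Letting $w'\to w$ gives
\begin{equation}\label{eq:rank}
\int e^{-\lambda|z|^2}|\partial_lg(w,z)v|^2\,dz\ge c_l(w)^2|v|^2 .
\end{equation}

A \emph{box} is a product of open balls, one for each terminal. A \emph{symmetry} of $g$ on a box is an analytic map
\[
\phi(y)=(\phi_1(y_1),\dots,\phi_L(y_L))\quad\text{with}\quad g\circ\phi=g .
\]
Let $k(g)\in\{1,2,\dots,\infty\}$ be the supremum, over boxes, of the number of symmetries. We call $g$ \emph{rigid} if $k(g)=1$.

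For admissible $g$, the matrix $\nabla\phi_l(w)$ is invertible whenever $c_l(w)>0$, hence almost everywhere. Indeed, a kernel vector $v$ gives $\partial_lg(w,z)v=0$ for $z$ in an open set, and so for all $z$. Then $v=0$ by \eqref{eq:rank}.

\begin{proposition}\label{prop:cs}
Suppose that every $M$ columns of each $\Phi_l$ are linearly independent. Then the MMSE estimators of $(X_1,X_2)$, of $X_1$, of $X_1+X_2$ and of $X_1-X_2$ are admissible and rigid.
\end{proposition}

The proof is given in Section~\ref{sec:examples}.

\section{System Description}

A source $Y=(Y_1,\dots,Y_L)$ is \emph{admissible} if it satisfies two conditions.

\smallskip\noindent
(S1) It has a continuous density with $C^{-1}e^{-C|y|^2}\le p(y)\le Ce^{-|y|^2/C}$.

\smallskip\noindent
(S2) There is a variable $V$, with values in a Polish space and $I(V;Y)<\infty$, given which $Y_1,\dots,Y_L$ are independent.

\smallskip
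Condition (S2) says that the Wyner common information is finite. The CS measurements are admissible: their density is a finite Gaussian mixture, and we may take $V=(X_1,X_2)$.

Let $Y^n=(Y(1),\dots,Y(n))$ be i.i.d. Terminal $l$ maps $Y_l^n$ to an index $J_l$ with at most $e^{nR_l}$ values. From $J=(J_1,\dots,J_L)$ the FC forms $\hat g(1),\dots,\hat g(n)$, with distortion
\[
\frac1n\sum_{i=1}^n\E|g(Y(i))-\hat g(i)|^2 .
\]
Let $\cR(\delta)$ be the closure of the set of rate vectors of codes, of any length, with distortion at most $\delta$. Let $R(\delta)$ be its least sum rate.

A \emph{test channel} consists of a variable $Q$ independent of $Y$, and variables $U_l$ generated from $(Y_l,Q)$ independently across terminals. Its distortion is the MMSE of $g(Y)$ given $(U,Q)$. The Berger--Tung theorem \cite{BT} states that any larger distortion is achievable if
\begin{equation}\label{eq:BT}
\sum_{l\in\cA}R_l>I(Y_\cA;U_\cA\mid U_{\cA^c},Q)\quad\text{for all nonempty }\cA\subseteq\{1,\dots,L\}.
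\end{equation}
If the FC has memoryless side information, it may also use it in the reconstruction \cite{Gastpar}. These statements extend from finite alphabets by the usual discretization \cite{Wyner}, since $\E|g(Y)|^2<\infty$. Let $\cR_{\rm BT}(\delta)\subseteq\cR(\delta)$ be the closure of the rates \eqref{eq:BT} over test channels with distortion below $\delta$. Let $R_{\rm BT}(\delta)$ be its least sum rate.

Define
\[
\Gamma_l=(\partial_lg)^\top\partial_lg,\qquad G_l(w)=\E[\Gamma_l(Y)\mid Y_l=w],\qquad
\psi_l(d)=\frac12\E\log\det\frac{M_lG_l(Y_l)}{2\pi e\,d}.
\]
By (G1), (S1) and \eqref{eq:rank}, $G_l$ is continuous and almost everywhere positive definite, and $\log\det G_l(Y_l)$ is integrable. Let $\cR_0(\delta,t)$ consist of the rate vectors for which there are $\delta_l>0$, with $\sum_l\delta_l\le\delta$, such that
\begin{equation}\label{eq:region}
\sum_{l\in\cA}R_l\ge h(Y_\cA\mid Y_{\cA^c})+\sum_{l\in\cA}\psi_l(\delta_l)-t\quad\text{for all nonempty }\cA .
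\end{equation}
For $t=0$, the least sum rate is attained at $\delta_l=\delta M_l/m$ and $R_l=h(Y_l|Y_1,\dots,Y_{l-1})+\psi_l(\delta_l)$. It equals
\begin{equation}\label{eq:R0}
R_0(\delta)=\Psi(p)-\frac m2\log\frac{2\pi e\delta}{m},\qquad
\Psi(p)=h(Y)+\frac12\sum_l\E\log\det G_l(Y_l).
\end{equation}

\section{Distributed Quantizer Analysis}\label{sec:analysis}

\begin{theorem}\label{thm:region}
Let $p$ and $g$ be admissible, and let $\epsilon>0$. For all sufficiently small $\delta$, the following hold.
\begin{enumerate}
\item[(i)] $\cR_0(\delta,-\epsilon)\subseteq\cR_{\rm BT}(\delta)\subseteq\cR_0(\delta,\epsilon)$.
\item[(ii)] If $k(g)<\infty$, then $\cR(\delta)\subseteq\cR_0(\delta,\log k(g)+\epsilon)$.
\item[(iii)] If $g$ is rigid, then every code with distortion at most $\delta$, whatever its length and rates, allows the FC to estimate $Y^n$ with MSE at most $\epsilon$ per sample.
\end{enumerate}
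\end{theorem}

For rigid $g$, the rate region is therefore \eqref{eq:region} with $t\to0$, and $R(\delta)=R_0(\delta)+o(1)$. Part (iii) holds even when $g$ is scalar and the sources have many dimensions. To compare all codes with Berger--Tung coding, define the saving
\[
\sav(p,g)=\limsup_{\delta\to0}\,[R_{\rm BT}(\delta)-R(\delta)] .
\]

\begin{theorem}\label{thm:dich}
Let $g$ be admissible, and let $p$ range over admissible sources.
\begin{enumerate}
\item[(i)] $\sav(p,g)=0$ for every $p$ if and only if $g$ is rigid.
\item[(ii)] $\sup_p\sav(p,g)\le\log k(g)$, with equality when $L=2$, also if $k(g)=\infty$.
\end{enumerate}
\end{theorem}

We prove the converse parts in this section and give the codes in Section~\ref{sec:design}.

\subsection{What a code must reveal}

Extend the source to i.i.d.\ pairs $(V(i),Y(i))$. Given a code, let $\tau$ be an independent uniform time in $\{1,\dots,n\}$. Let $\Pi$ be the conditional law of $Y(\tau)$ given $(J,\tau)$.

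\begin{lemma}\label{lem:sym}
Let $k=k(g)<\infty$. Along any sequence of codes with distortions $\delta\to0$,
\[
\liminf I(V(\tau);J,\tau)\ge I(V;Y)-\log k .
\]
If $k=1$, the MMSE of $Y(\tau)$ given $(J,\tau)$ tends to zero.
\end{lemma}

\begin{proof}
It suffices to find, in every subsequence, a further subsequence along which the claims hold. Since $\E\Pi$ is the fixed law of $Y$, the triples $(V(\tau),Y(\tau),\Pi)$ are tight. Pass to a weak limit $(V,Y,\Pi^*)$. Testing against bounded continuous functions shows that $Y$ has conditional law $\Pi^*$ given $\Pi^*$.

Let $Y'^n$ be a conditionally independent copy of $Y^n$ given $J$. The law of $(Y(\tau),Y'(\tau))$ converges to $\pi=\E[\Pi^*\otimes\Pi^*]$.

Call $y'$ a \emph{twin} of $y$ if $y'=\phi(y)$ for a symmetry $\phi$ defined near $y$. Each point has at most $k$ twins. The set of twin pairs is $\sigma$-compact by Montel's theorem, and so is measurable. We show that it has full $\pi$-measure.

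\smallskip\noindent
\emph{Step 1: two arrays with the same table of values.}
Let $P$ be the joint law of the variables $Z_l=(Y_l^n,Y_l'^n)$, $1\le l\le L$. Let $\mu_l$ be the law of two copies of $Y_l^n$ that are conditionally independent given $J_l$ alone. Write $p_l$ for the density of $Y_l$, and use the same symbols for $n$-fold product densities. On pairs with common index $j$,
\[
\frac{dP}{d\bigotimes_l\mu_l}=\frac{p(y^n)\,p(y'^n)}{\prod_lp_l(y_l^n)\,p_l(y_l'^n)}\cdot\frac{\prod_l\Pr(J_l=j_l)}{\Pr(J=j)} .
\]
With $C_0=\sum_lh(Y_l)-h(Y)<\infty$, it follows that
\[
D\Big(P\,\Big\|\bigotimes_l\mu_l\Big)=2nC_0-\sum_lH(J_l)+H(J)\le2nC_0 .
\]

Fix an integer $s>m$. For $l=1,\dots,L$ in turn, replace $Z_l$ by $s$ copies $Z_l^1,\dots,Z_l^s$ that are conditionally i.i.d.\ given all other variables then present. Every transversal $(Z_1^{a_1},\dots,Z_L^{a_L})$ has law $P$. By the chain rule, each replacement multiplies the divergence from the corresponding product of the $\mu_l$ by at most $s$. The final divergence is thus at most $2s^LnC_0$.

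Keep only time $\tau$, obtaining arrays $\mathbf Y=(Y_l^a)_{l,a}$ and $\mathbf Y'=(Y_l'^a)_{l,a}$. Under the reference measure, the unprimed variables are independent across time, and so are the primed ones. Data processing, superadditivity and convexity show that each of the two arrays has divergence at most $2s^LC_0$ from $\bigotimes_lp_l^{\otimes s}$. This bound does not depend on the code.

On each transversal, the primed and unprimed values of $g$ have the same reconstruction. Their mean square difference is therefore at most $4\delta$. Pass to a weak limit of $(\mathbf Y,\mathbf Y')$. By lower semicontinuity of divergence, the limit has these properties:
\begin{enumerate}
\item[(a)] Each of $\mathbf Y$ and $\mathbf Y'$ has a Lebesgue density.
\item[(b)] Almost surely, $g(Y_1^{a_1},\dots,Y_L^{a_L})=g(Y_1'^{a_1},\dots,Y_L'^{a_L})$ for all $a_1,\dots,a_L$.
\item[(c)] Each pair $(Y^b,Y'^b)$ has law $\pi$, where $Y^b=(Y_1^b,\dots,Y_L^b)$.
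\end{enumerate}

\smallskip\noindent
\emph{Step 2: equal tables force twins.}
Use the first $m$ pairs as anchors, and let $\vartheta=(Y^a,Y'^a)_{a\le m}\in\R^{2m^2}$. For $b>m$, property (b) gives
\begin{equation}\label{eq:anchor}
g(Y_l^b,Y_{-l}^a)=g(Y_l'^b,Y_{-l}'^a),\qquad a=1,\dots,m,
\end{equation}
where the subscript $-l$ omits terminal $l$.

By \eqref{eq:rank}, the Jacobian in $w$ of $(g(w,z^a))_{a\le m}$ is injective for some $(w,z^1,\dots,z^m)$. By analyticity it is injective almost everywhere. By (a), it is almost surely injective on the right side of \eqref{eq:anchor}.

Select $M_l$ scalar equations from \eqref{eq:anchor} with invertible Jacobian. The implicit function theorem expresses $Y_l'^b$ locally as an analytic function of $(Y_l^b,\vartheta)$. Countably many such charts cover all regular solutions. Hence there is a fixed countable family of analytic maps
\[
F(y,\vartheta)=(F_1(y_1,\vartheta),\dots,F_L(y_L,\vartheta)),
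\]
defined on open sets, such that almost surely each $b>m$ satisfies $Y'^b=F^b(Y^b,\vartheta)$ for some member $F^b$.

The function $g(F^b(y,\vartheta))-g(y)$ vanishes at $(Y^b,\vartheta)$. If all its $y$-derivatives vanish there, then $F^b(\cdot,\vartheta)$ is a symmetry and $Y'^b$ is a twin of $Y^b$. Otherwise, some component $e^b$ of one of its $y$-derivatives, possibly of order zero, satisfies
\[
e^b(Y^b,\vartheta)=0,\qquad\nabla_ye^b(Y^b,\vartheta)\ne0 .
\]

Suppose the second case occurs for $t=2m^2+1$ indices $b$. The $t$ gradients are independent, because they involve different blocks $Y^b$. Thus $\vartheta$ and these blocks lie on a submanifold of dimension $2m^2+mt-t<mt$. Its projection onto the blocks is Lebesgue-null in $\R^{mt}$. There are only countably many such submanifolds, so (a) gives this event probability zero.

At most $2m^2$ of the $s-m$ pairs therefore fail to be twins. By (c), the $\pi$-measure of non-twin pairs is at most $2m^2/(s-m)$. Since $s$ is arbitrary, it is zero.

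\smallskip\noindent
\emph{Step 3: conclusion.}
Almost surely, $\Pi^*$ is carried by the twins of one point, hence by at most $k$ points. So $I(V;Y|\Pi^*)\le\log k$. Data processing and lower semicontinuity give
\[
\liminf I(V(\tau);J,\tau)\ge I(V;\Pi^*)\ge I(V;Y)-\log k .
\]
If $k=1$, then $\pi$ lies on the diagonal. The marginals are fixed and square integrable, so $\E|Y(\tau)-Y'(\tau)|^2\to0$. This expectation is twice the MMSE.
\end{proof}

\subsection{The cost of resolution}

The next lemma does not involve the symmetries of $g$.

\begin{lemma}\label{lem:res}
For a test channel with distortion at most $\delta$, define $\delta_l\ge0$ by $h(Y_l|U_l,Q)=-\psi_l(\delta_l)$. Then $\sum_l\delta_l\le(1+o(1))\delta$ as $\delta\to0$, uniformly over test channels.
\end{lemma}

\begin{proof}
Include $Q$ in every $U_l$, and let $\nu_l$ be the conditional law of $Y_l$ given $U_l$. Draw $\hat Y_l$ independently from $\nu_l$ and append it to $U_l$. This changes no entropy or distortion in the statement. Note that $\hat Y_l$ has density $p_l$. Put $\xi_l=(Y_l-\hat Y_l)/\sqrt\delta$.

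\smallskip\noindent
\emph{Step 1: tails.}
The MMSE of $g(Y)$ given $(U_l,Y_{-l})$ is at most $\delta$. For any $z$ and any reconstruction $x$,
\begin{multline*}
\int|g(w,z)-x|^2p(z|w)\,\nu_l(dw)\\
\ge\frac14\iint\min\{p(z|w),p(z|w')\}\,|g(w,z)-g(w',z)|^2\,\nu_l(dw)\nu_l(dw') .
\end{multline*}
By (S1), $p(z|w)\ge C^{-1}e^{-C|w|^2-C|z|^2}$. Integrate over $z$ and apply (G2). With $\tilde c(w)=e^{-C|w|^2}c_l(w)\le1$, we obtain
\[
\E[\tilde c(Y_l)\tilde c(\hat Y_l)|\xi_l|^2]\le C .
\]
Moreover,
\[
\log(1+|\xi_l|^2)\le\log\big(1+\tilde c(Y_l)\tilde c(\hat Y_l)|\xi_l|^2\big)-\log\tilde c(Y_l)-\log\tilde c(\hat Y_l).
\]
The last two terms have a fixed integrable law. Thus $\log(1+|\xi_l|)$ is uniformly integrable over all $\delta$ and all test channels.

\smallskip\noindent
\emph{Step 2: linearization.}
For a large $\Lambda$, let $\cE_l=\{|\xi_l|\le\Lambda,\ |\hat Y_l|\le\Lambda\}$ and $\cE=\bigcap_l\cE_l$. Then $\Pr(\cE^c)\to0$ uniformly as $\Lambda\to\infty$. Let $\bar\xi_l$ and $\Sigma_l$ be the mean and covariance of $\xi_l$ given $U_l$ and $\cE_l$. Below, $o(1)$ refers to $\delta\to0$ with $\Lambda$ fixed.

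The law of $Y$ given $U$ has density proportional to $p(y)/\prod_lp_l(y_l)$ with respect to $\bigotimes_l\nu_l$. On $\cE$, this density is constant up to a factor $1+o(1)$. Also on $\cE$,
\[
g(Y)=g(\hat Y)+\sqrt\delta\Big(\sum_l\partial_lg(\hat Y)\xi_l+o(1)\Big).
\]
Revealing the indicator of $\cE$ cannot increase the MMSE. The cross terms vanish under a product law, and $\Gamma_l(Y)=\Gamma_l(\hat Y)+o(1)$ on $\cE$. Hence
\begin{equation}\label{eq:lin}
\sum_l\E[1_\cE\tr(\Gamma_l(Y)\Sigma_l)]\le1+o(1).
\end{equation}

Define $\Omega_l=\E[1_{\cE^c}\Gamma_l(Y)\mid U_l,\cE_l]$, a function of $U_l$. Since $\E[\Gamma_l(Y)|Y_l,U_l]=G_l(Y_l)$, we have
\[
0\preceq\E[1_\cE\Gamma_l(Y)\mid U_l,\cE_l]=G_l(\hat Y_l)-\Omega_l+o(1).
\]
Fix $\eta\in(0,1/2)$ and let $\cF_l=\cE_l\cap\{\Omega_l\preceq\eta G_l(\hat Y_l)\}$. We have $\E[1_{\cE_l}\tr\Omega_l]\le\E[1_{\cE^c}\tr\Gamma_l(Y)]$, and $G_l(\hat Y_l)$ is positive definite with a fixed law. By Markov's inequality, $\Pr(\cF_l^c)\to0$ uniformly as $\Lambda\to\infty$. Now \eqref{eq:lin} gives
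\begin{equation}\label{eq:tl}
(1-\eta)\sum_lt_l\le1+o(1),\qquad
t_l=\E\big[1_{\cF_l}(\xi_l-\bar\xi_l)^\top G_l(\hat Y_l)(\xi_l-\bar\xi_l)\big].
\end{equation}

\smallskip\noindent
\emph{Step 3: entropy.}
Bound $h(\xi_l|U_l)$ by $H(1_{\cF_l})$ plus a cross-entropy. On $\cF_l$, use the Gaussian density with mean $\bar\xi_l$ and covariance $(t_l+\eta)M_l^{-1}G_l(\hat Y_l)^{-1}$. On $\cF_l^c$, use the density proportional to $(1+|\xi|)^{-M_l-1}$.

By Step 1 and the integrability of $\log\det G_l$, all contributions of $\cF_l^c$ tend to zero uniformly as $\Lambda\to\infty$. For $\Lambda$ large and then $\delta$ small,
\[
h(\xi_l|U_l)\le-\psi_l(t_l+\eta)+\eta .
\]
Thus $\delta_l\le e^{2\eta}(t_l+\eta)\delta$. Sum over $l$, use \eqref{eq:tl}, and let $\eta\to0$.
\end{proof}

\subsection{Proof of the converse bounds}

For a test channel, the right side of \eqref{eq:BT} is at least
\[
I(Y_\cA;U_\cA|Y_{\cA^c},Q)\ge h(Y_\cA|Y_{\cA^c})-\sum_{l\in\cA}h(Y_l|U_l,Q).
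\]
Lemma~\ref{lem:res} gives the second inclusion of Theorem~\ref{thm:region}(i).

Now take any code with distortion at most $\delta$. Set $U_l=J_l$ and $Q=(\tau,(V(i))_{i\ne\tau})$. By (S2), this is a test channel for $Y(\tau)$, with distortion at most $\delta$. We have
\[
n\sum_{l\in\cA}R_l\ge I(Y_\cA^n;J|Y_{\cA^c}^n)=nh(Y_\cA|Y_{\cA^c})-h(Y_\cA^n|J,Y_{\cA^c}^n).
\]
The last entropy satisfies
\begin{align*}
h(Y_\cA^n|J,Y_{\cA^c}^n)&\le\sum_{l\in\cA}h(Y_l^n|J_l,V^n)+I(Y^n;V^n|J)\\
&\le n\sum_{l\in\cA}h(Y_l(\tau)|U_l,Q)+n\big[I(V;Y)-I(V(\tau);J,\tau)\big].
\end{align*}
Here we used $I(Y^n;V^n|J)=nI(V;Y)-I(V^n;J)$ and the independence of the $V(i)$.

By Lemma~\ref{lem:sym}, the bracket is at most $\log k(g)+o(1)$, uniformly over codes. Lemma~\ref{lem:res} then proves Theorem~\ref{thm:region}(ii). Part (iii) is the last assertion of Lemma~\ref{lem:sym}.

\section{Quantizer Design}\label{sec:design}

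Let $N_1,\dots,N_L$ be independent of each other and of the source, with $N_l$ standard Gaussian in $\R^{M_l}$ conditioned on $|N_l|\le\Lambda$. Each has mean zero and covariance at most $\Id$. As $\Lambda\to\infty$, $h(N_l)\to\frac{M_l}2\log2\pi e$.

\subsection{Quantization and binning}

Given $\sum_l\delta_l\le\delta$ and $\eta>0$, take
\[
U_l=Y_l+\sqrt{\delta_l/M_l}\,(G_l(Y_l)+\eta\Id)^{-1/2}N_l,
\]
and reconstruct by $g(U)$. For fixed $\Lambda$ and $\eta$, we have $|U-Y|\le C\sqrt\delta$. Taylor expansion, (G1) and dominated convergence give distortion at most $\delta+o(\delta)$.

The right side of \eqref{eq:BT} equals $h(U_\cA|U_{\cA^c})-\sum_{l\in\cA}h(U_l|Y_l)$. The source's conditional density $p(y_\cA|y_{\cA^c})$ is continuous, and its logarithm is $O(1+|y|^2)$. Therefore
\[
h(U_\cA|U_{\cA^c})\le-\E\log p(U_\cA|U_{\cA^c})=h(Y_\cA|Y_{\cA^c})+o(1).
\]
Also, $h(U_l|Y_l)+\psi_l(\delta_l)$ does not depend on $\delta_l$, and tends to zero as $\Lambda\to\infty$ and $\eta\to0$. All the estimates are uniform in the allocation $(\delta_l)$.

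Shrinking the $\delta_l$ by a factor close to one proves the first inclusion of Theorem~\ref{thm:region}(i), and completes that theorem. It also gives $\sav(p,g)\le\log k(g)$.

\subsection{Turning symmetries into savings}

It remains to construct sources with saving close to $\log r$ in two cases: $L=2$ with any finite $r$ such that $2\le r\le k(g)$; and general $L$ with $r=2\le k(g)$. The code uses a difference of labels, as in \cite{KM,HK}.

Take distinct symmetries $\phi^1,\dots,\phi^r$ on a box, with $\phi^1$ the identity. There is a nonempty set $\cA$ of terminals such that the maps $\phi_l^j$ are pairwise distinct for $l\in\cA$, and all equal the identity for $l\notin\cA$. This is clear for $r=2$.

For $L=2$, we claim that $\cA$ contains both terminals. Suppose $\phi_1^i=\phi_1^j$. The image of this map contains an open set. By analyticity, $g(z,\phi_2^i(w))=g(z,\phi_2^j(w))$ for all $z$. Both $\phi_2^i$ and $\phi_2^j$ are local diffeomorphisms almost everywhere, so (G2) forces them to agree. Thus $i=j$. The same argument applies to the other terminal.

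Choose a smaller box $B=\prod_lB_l$ such that $c_l>0$ on $\overline B_l$, each $\phi_l^j$ is a diffeomorphism near $\overline B_l$, and the sets $\phi_l^j(\overline B_l)$ are disjoint for $l\in\cA$. By analyticity, $g\circ\phi^j=g$ remains true for arbitrary values of $y_{\cA^c}$.

\smallskip\noindent
\emph{The source.}
Let $q=\prod_lq_l$ be a continuous product density with compact support in $B$. Let $q^j$ be its image under $\phi^j$, and let $\gamma$ be the standard Gaussian density. The mixture
\[
p^\epsilon=\frac{1-\epsilon}{r}\sum_{j=1}^rq^j+\epsilon\gamma
\]
is admissible, with $V$ the component index.

Define $G_l^q$ and $\Psi(q)$ using $q$ in place of $p$. By \eqref{eq:rank} and analyticity, $G_l^q$ is positive definite on $\overline B_l$. Under $\phi^j$, the Jacobian terms in the two parts of $\Psi$ cancel, so $\Psi(q^j)=\Psi(q)$. The $q^j$ have disjoint supports. Concavity of entropy and of $\log\det$ therefore gives
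\begin{equation}\label{eq:psi}
\Psi(p^\epsilon)\ge(1-\epsilon)(\Psi(q)+\log r)+\epsilon\Psi(\gamma).
\end{equation}

\smallskip\noindent
\emph{The code.}
If $l\in\cA$ and $Y_l\in\phi_l^j(B_l)$, let the label $b_l$ be the $j$th unit vector of $\mathbb F_3^r$, and put $\tilde Y_l=(\phi_l^j)^{-1}(Y_l)$. In all other cases, let $b_l=0$ and $\tilde Y_l=Y_l$. Fix $l_0\in\cA$ and put $\Delta=(b_l-b_{l_0})_{l\in\cA}$.

If $\Delta=0$, then $g(Y)=g(\tilde Y)$. If $\Delta\ne0$, a nonzero difference identifies $b_{l_0}$, so $\Delta$ identifies all labels.

Let the terminals in $\cA$ apply one common random linear map to their label sequences. By \cite{KM}, any rate above $H(\Delta)$ per terminal lets the FC recover $\Delta^n$ with vanishing error probability. Since $\Pr(\Delta\ne0)\le\epsilon$, this rate tends to zero with $\epsilon$.

In addition, use \eqref{eq:BT} at rates just above $I(Y_l;U_l)$, with side information $\Delta$ and
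\[
U_l=\tilde Y_l+\sqrt\delta\,\Xi_lN_l,\qquad
\Xi_l=\begin{cases}(mG_l^q(\tilde Y_l))^{-1/2},&\tilde Y_l\in B_l,\\ \Id,&\text{otherwise.}\end{cases}
\]
The FC outputs $g(U)$ if $\Delta=0$. Otherwise it first applies to each $U_l$ the map indicated by $b_l$, using the identity when $b_l=0$.

On each component $q^j$, the distortion is at most $\delta+o(\delta)$. On the component $\gamma$, it is at most $C\delta$, with $C$ independent of $\epsilon$. Errors in recovering $\Delta^n$ add vanishing distortion as $n\to\infty$, because the discretized reconstruction alphabet is finite. The total is at most $(1+C\epsilon+o(1))\delta$.

As $\epsilon,\delta\to0$, $U_l$ converges to $q_l$ in law and in second moment. Upper semicontinuity of differential entropy gives $\limsup h(U_l)\le h(q_l)$. Moreover,
\[
h(U_l|Y_l)=h(N_l)+\tfrac{M_l}2\log\delta+\E\log\det\Xi_l .
\]
For any $\eta>0$, choose $\Lambda$ large and then $\epsilon$ small. After rescaling $\delta$, we get, for all small $\delta$,
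\[
R(\delta)\le\Psi(q)-\frac m2\log\frac{2\pi e\delta}m+\eta .
\]
Compare this with \eqref{eq:R0}, \eqref{eq:psi} and Theorem~\ref{thm:region}(i). It follows that $\sup_\epsilon\sav(p^\epsilon,g)\ge\log r$, which completes Theorem~\ref{thm:dich}.

\section{Examples}\label{sec:examples}

\subsection{Polynomials of scalar sources}

The functions $g=y_1y_2+y_1^d$ are admissible, with constant $c_l$. The mixed derivative of $g\circ\phi=g$ gives $\phi_1'\phi_2'=1$, so every symmetry is affine. Comparing coefficients gives $k=\infty$ for $d=1$, $k=2$ for even $d$, and $k=1$ for odd $d\ge3$. The largest possible saving is thus unbounded, one bit, and zero, respectively.

In general, unbounded savings single out the exceptional functions of the Elekes--R\'onyai theorem \cite{ER}. The proof uses the classical differential test for that form.

\begin{corollary}
Let $g$ be an admissible real polynomial of degree $d$ in two scalar variables. If $g=H(u(y_1)+v(y_2))$ on some box, with $H,u,v$ analytic, then $\sup_p\sav(p,g)=\infty$. Otherwise $\sav(p,g)\le\log(2d(d-1))$ for every admissible $p$.
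\end{corollary}

\begin{proof}
In the first case, shifting $u$ by $t$ and $v$ by $-t$ gives infinitely many symmetries on a smaller box.

In the second case, write subscripts for partial derivatives and put $\kappa=g_{12}/(g_1g_2)$. By the chain rule, symmetries preserve both $g$ and $\kappa$. If the Jacobian determinant of $(g,\kappa)$ vanished identically, then locally $\kappa=f(g)$. A nonconstant solution of $F''+fF'=0$ would give $\partial_1\partial_2F(g)=0$, which is the first case.

The determinant is therefore nonzero at a generic $y$. The twins of $y$ are then nondegenerate solutions of $g=g(y)$ and $g_{12}=\kappa(y)g_1g_2$. B\'ezout's theorem gives $k(g)\le d(2d-2)$. Apply Theorem~\ref{thm:dich}.
\end{proof}

Rigidity is the typical case. Let $s=4L+1$ and $d\ge2s^L$. Then \emph{almost every polynomial of degree at most $d$ in $L$ scalar variables is admissible and rigid}. Condition (G2) holds as soon as the coefficients of all monomials $y_ly_j^{d-1}$, $j\ne l$, are nonzero.

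For rigidity we count dimensions, as in \cite{SYC}. A nontrivial symmetry gives a grid of $s^L$ distinct points, each with the same value of $g$ as a different point of a second grid. By interpolation, these equalities impose at least $s^L/2$ independent linear conditions on the coefficients. The two grids have only $2sL<s^L/2$ parameters. The exceptional coefficients thus form a null set.

\subsection{Compressed sensing}

\begin{proof}[Proof of Proposition~\ref{prop:cs}]
The estimator of $(X_1,X_2)$ contains that of $X_1$, and so inherits (G2) and rigidity from it. Condition (G1) follows from \eqref{eq:mmse} in all cases. It remains to treat $(a_1,a_2)=(1,0),(1,1),(1,-1)$.

Let $\Sigma_{ij}$ be the blocks of $\Sigma_S$, and put $E_l=\alpha\varrho(\alpha\Id+\Phi_{lS}^\top\Phi_{lS})^{-1}$. Its eigenvalues lie in $(0,1)$. Block inversion gives $\Sigma_{21}=E_2\Sigma_{11}$ and $\Sigma_{12}=E_1\Sigma_{22}$. Hence, on $S$,
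\begin{equation}\label{eq:ell}
\ell_S(y)=(a_1\Id+a_2E_2)\Sigma_{11}\Phi_{1S}^\top y_1+(a_2\Id+a_1E_1)\Sigma_{22}\Phi_{2S}^\top y_2 .
\end{equation}
Both square matrices multiplying the $\Phi_{lS}^\top$ are invertible. In particular, the nonzero components of $\ell_S$ are exactly those in $S$.

The block $C_S=\Phi_{1S}\Sigma_{12}\Phi_{2S}^\top$ of $P_S$ has column space $\operatorname{range}\Phi_{1S}$ and row space $\operatorname{range}\Phi_{2S}$. Since $K<M$, these spaces differ for different supports. So the $C_S$ are distinct, and so are the quadratic forms $Q_S(z)=z^\top\Phi_{2S}\Sigma_{22}\Phi_{2S}^\top z$.

\smallskip\noindent
\emph{Step 1: condition (G2).}
We treat $l=1$; the argument for $l=2$ is the same. Call $S$ dominant if $Q_S(z_S)$ is strictly the largest value at some $z_S$. Almost every $z$ has a unique maximizer, so $\max_SQ_S$ equals the maximum over dominant supports. This maximum is positive for $z\ne0$.

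The columns of $\Phi_2$ in dominant supports therefore span $\R^M$. They number at least $M$, so the corresponding columns of $\Phi_1$ also span $\R^M$. By \eqref{eq:ell}, there is $\kappa>0$ such that, for all $w,w'$, some dominant $S$ satisfies
\[
|\ell_S(w-w',0)|\ge2\kappa|w-w'| .
\]

Put $t=C_1(1+|w|+|w'|)$, with $C_1$ a large constant. For $y_1\in[w,w']$ and $|y_2-tz_S|\le1$, all $T\ne S$ satisfy $\beta_T/\beta_S\le e^{-t^2/C}$. There,
\[
\|\partial_1(g-\ell_S)\|\le Ct^2e^{-t^2/C}\le\kappa .
\]
Thus $|g(w,z)-g(w',z)|\ge\kappa|w-w'|$ on a unit ball at distance $O(t)$ from the origin. This proves (G2) with $c_1(w)=C^{-1}e^{-C|w|^2}$.

\smallskip\noindent
\emph{Step 2: independence of exponentials.}
On a box, let $\mathcal O$ be the ring of finite sums $\sum_iu_i(y_1)v_i(y_2)$ of analytic functions. Let $\mathcal O_0$ be the space of sums $u(y_1)+v(y_2)$. We claim that if $f_1,\dots,f_r\in\mathcal O$ are distinct modulo $\mathcal O_0$, then the $e^{f_j}$ are linearly independent over $\mathcal O$.

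Take a shortest relation, divide by its first term, and differentiate. Minimality forces every quotient to be constant. Thus $e^f=a/b$ for some $a,b\in\mathcal O$ and some $f\in\mathcal O\setminus\mathcal O_0$.

For $z$ in a suitable open set, all the functions $f(\cdot,z)$ and $e^{f(\cdot,z)}$ lie in one finitely generated field. Since $f\notin\mathcal O_0$, the $f(\cdot,z)$ form uncountably many classes modulo constants. Arbitrarily many of them are therefore linearly independent over $\mathbb Q$ modulo constants.

Ax's theorem \cite{Ax} states that $s$ analytic functions with this independence property, together with their exponentials, generate a field of transcendence degree greater than $s$ over $\mathbb C$. For large $s$ this is a contradiction, which proves the claim.

\smallskip\noindent
\emph{Step 3: leading terms.}
For a nonempty family $\cS$ of supports, let $g_\cS$ be \eqref{eq:mmse} with both sums restricted to $\cS$. Suppose $g_\cS=g_\cT\circ\phi$ on a box, where $\phi=(\phi_1,\phi_2)$ is a product of analytic diffeomorphisms. Then
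\[
\sum_{S\in\cS,\,T\in\cT}\beta_S\,(\beta_T\circ\phi)\,(\ell_S-\ell_T\circ\phi)=0 .
\]
The $(S,T)$ term is an exponential with coefficients in $\mathcal O$ and exponent
\[
y_1^\top C_Sy_2+\phi_1(y_1)^\top C_T\phi_2(y_2).
\]
Modulo $\mathcal O_0$, the first summands are distinct for distinct $S$, and the second summands are distinct for distinct $T$.

Let $C_S$ be a vertex of the convex hull of $\{C_{S'}:S'\in\cS\}$. Choose a linear functional on $\mathcal O/\mathcal O_0$ that is uniquely maximized on the first summands at $S$, and on the second summands at some $T$. No other pair has the same exponent class as $(S,T)$. By Step 2, $\ell_S=\ell_T\circ\phi$. Comparing nonzero components gives $T=S$. We conclude that
\begin{equation}\label{eq:vertex}
S\in\cT\quad\text{and}\quad\ell_S\circ\phi=\ell_S\qquad\text{for every such vertex }S .
\end{equation}

\smallskip\noindent
\emph{Step 4: rigidity.}
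Let $\phi$ be a symmetry of $g$. By Step 1, it is a diffeomorphism on a smaller box. Apply \eqref{eq:vertex} with $\cS=\cT$ the family of all supports. By \eqref{eq:ell}, $\Phi_{lS}^\top(\phi_l(y_l)-y_l)$ is constant for every vertex $S$.

Every $C_S$ is a convex combination of vertices. The column spaces of the vertices therefore span $\R^M$, and so do their row spaces. Hence $\phi(y)=y+c$ for a fixed vector $c$. By analyticity, $g(y+nc)=g(y)$ for all $y$ and all integers $n$.

Group the supports by the vector $P_Sc$. We have
\[
\beta_S(y+nc)=\beta_S(y)\exp\big(n\,y^\top P_Sc+n^2c^\top P_Sc/2\big).
\]
For $y$ in some open set, one group $\cS$ dominates exponentially as $n\to\infty$. There, $g(y)=g_\cS(y)+nv(y)+o(1)$ for some function $v$, so $g=g_\cS$.

If the complement $\cS^c$ were nonempty, $g$ would be a strict convex combination of $g_\cS$ and $g_{\cS^c}$. Then $g_\cS=g_{\cS^c}$, contrary to \eqref{eq:vertex}. Thus $P_Sc$ is the same vector for all $S$, and it lies in the range of every $\Phi_S$. These ranges intersect trivially, because any $K+1$ columns of each $\Phi_l$ are independent. So $P_Sc=0$ and $\Phi_S^\top c=0$ for all $S$. Therefore $c=0$.
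\end{proof}

The hypothesis on the matrices holds almost surely for Gaussian entries. It also holds for the first and the last $M$ rows of a type-II discrete cosine transform, the kind of choice simulated in \cite{SCS}. After row operations and column scaling, both are Vandermonde matrices with distinct nodes.

Following \cite{SCS}, measure performance by $\frac1{2K}\sum_l\E|X_l-\widehat X_l|^2$. Let $D_{cs}$ be its value for the MMSE estimator. Let $D(R)$ be its infimum over block codes with total rate $R$ nats per vector.

\begin{corollary}
In the model of Section~\ref{sec:cs}, under the hypothesis of Proposition~\ref{prop:cs},
\[
D(R)=D_{cs}+(1+o(1))\,\frac{M}{2\pi eK}\,e^{(\Psi(p)-R)/M}\qquad(R\to\infty),
\]
where $\Psi$ is computed for the MMSE estimator of $(X_1,X_2)$. Berger--Tung coding is also asymptotically optimal when the FC wants only $X_1$, $X_1+X_2$ or $X_1-X_2$.
\end{corollary}

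\begin{proof}
Apply Theorem~\ref{thm:region} and Proposition~\ref{prop:cs}, with $m=2M$ and $\delta=2K(D-D_{cs})$.
\end{proof}

The excess distortion thus decays with exponent $1/M$, whereas the quantization term in the bound of \cite{SCS} has exponent $1/K$. The statement about $X_1-X_2$ contrasts with strongly correlated scalar Gaussian sources. For their difference, lattice codes beat Berger--Tung coding at high resolution \cite{KP}. A common unknown sparse support removes this gain in the high-rate limit.

\section{Conclusions}

For admissible sources and functions, we showed that symmetries acting on each terminal separately are the only cause of a high-resolution gain over quantization and binning. Without them, we obtained the rate region up to a vanishing gap. With them, we bounded the gain and found its exact supremum for two terminals. The MMSE estimators we considered in distributed CS have no such symmetries.

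Our results are asymptotic in the distortion, with the source and its dimensions fixed. The converse covers the one-vector quantizers of \cite{SCS}, but the matching codes use long blocks. We have not determined the exact gain for a prescribed source when $g$ is not rigid; that problem includes the Gaussian difference problem of \cite{KP}.

\end{document}
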